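# Consistency and inconsistency of model selection by Shtarkov distributions in nested natural exponential families

Claude

*Autonomous unpublished manuscript*

**Keywords:** Consistency; Minimum description length; Natural exponential family; Shtarkov distribution; Variance function

**Abstract.** Minimum description length inference chooses between two models by comparing their Shtarkov distributions. The usual proof that this rule is consistent passes through the Jeffreys integral, which can be infinite even though the Shtarkov distributions exist. We study the rule for a $d$-dimensional natural exponential family and a $q$-dimensional affine subfamily, $1\le q<d$. The parameter spaces are unrestricted, and we assume that both Shtarkov distributions exist. If the family is regular, each additional parameter costs at least $(\frac12-o(1))\log n$ at sample size $n$, and the rule is strongly consistent. Without regularity, it is strongly consistent for all such pairs if and only if $d>2q$, and consistent in probability for all such pairs if and only if $d\ge 2q$. Whenever $d<2q$, we construct a steep, infinitely divisible, nonregular pair for which, under every member of the smaller model, the larger model is selected with probability tending to one.

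## 1. Introduction

The Shtarkov, or *normalized maximum likelihood* (NML), distribution of a model is its maximized likelihood divided by a normalizing constant, the *Shtarkov integral* [18]. *Minimum description length* (MDL) inference selects the model whose Shtarkov distribution gives the data the largest density [3,6,8]. We call this the NML rule. For a $d$-dimensional *natural exponential family* (NEF) restricted to a suitable compact parameter set, the Shtarkov integral $S_n$ for $n$ observations satisfies
$$\log S_n=\frac d2\log\frac n{2\pi}+\log J+o(1),\tag{1}$$
where $J$ is the Jeffreys integral [17,6]. The NML rule then differs from the Bayesian information criterion (BIC) by a bounded term and shares its consistency [11].

Grünwald and Harremoës [7] found an NEF for which $S_n$ is finite and $J$ is infinite. Bar-Lev, Bshouty, Grünwald and Harremoës [1] used variance functions to construct many infinitely divisible examples. For such families the NML rule is well defined, but (1) says nothing about its behavior. In this paper we ask whether it still finds the true model.

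We consider a $d$-dimensional NEF with finite Shtarkov integral and a $q$-dimensional affine subfamily, $1\le q<d$. The answer has three parts.

(a) If the NEF is regular, the NML penalty for the larger model is at least $\frac{d-q}2\log n-d\log\log n-O(1)$, and the rule is strongly consistent (Theorem 7). No condition on $J$ is needed.

(b) Whether or not the NEF is regular, $S_n=o(n^d)$. The rule is strongly consistent if $d>2q$, and consistent in probability if $d=2q$ (Theorem 3).

(c) Both thresholds in (b) are sharp, even among steep infinitely divisible NEF's on $\mathbb Z^d$ (Theorem 10). For $d<2q$ the penalty can tend to zero. The larger model is then selected with probability tending to one when the smaller is true. This already happens for two parameters against three.

### Background

The Shtarkov distribution minimizes the worst-case excess codelength over the best member of the model, and $\log S_n$ is the resulting *minimax regret* [18]. Work on (1) over noncompact parameter sets, such as [19] and the results surveyed in [8], requires a finite, possibly weighted, Jeffreys integral. For families with $S_n<\infty=J$, Harremoës [10] suggested NML as a predictor.

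Csiszár and Shields [5] showed that MDL estimation of the order of a Markov chain can be inconsistent when there are infinitely many candidate orders. We know of no earlier inconsistency of the NML rule, as the sample size grows, between two fixed, nested and correctly specified exponential families. The closest result to the bound in (b) is that of Chardon, Pathak and Zhivotovskiy [4], who use hyperplane arrangements to bound the Shtarkov sum of logistic regression by $(en/d)^d$. We apply a count of the same kind to a Poisson process.

Section 2 formulates the problem and proves (b). Section 3 treats regular NEF's. Section 4 constructs the examples in (c) and relates them to the variance functions of [1].

## 2. The problem's formulation

Let $\nu$ be a positive Radon measure on $\mathbb R^d$, not concentrated on an affine hyperplane. Put
$$L(\theta)=\int e^{\theta\cdot x}\nu(dx),\qquad k=\log L,\qquad D_\nu=\{\theta:L(\theta)<\infty\},$$
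and assume that $\Theta=\operatorname{int}D_\nu\neq\emptyset$. The NEF $\mathcal F$ consists of the laws $P_\theta$, $\theta\in\Theta$, with $\nu$-densities $p_\theta(x)=e^{\theta\cdot x-k(\theta)}$. It is *regular* if $D_\nu=\Theta$, and *steep* if $|\nabla k(\theta)|\to\infty$ whenever $\theta$ approaches a boundary point of $\Theta$ [2].

Write $p_\theta(x^n)=\prod_{i\le n}p_\theta(x_i)$. For $\Gamma\subset\Theta$ put
$$S_n(\Gamma)=\int\sup_{\theta\in\Gamma}p_\theta(x^n)\,\nu^n(dx^n),\qquad S_n=S_n(\Theta).$$
Equivalently, $S_n(\Gamma)$ is the least total mass of a measure that is at least $P_\theta^n$ for every $\theta\in\Gamma$. It cannot increase when the data are replaced by a statistic, and it is unchanged if the statistic is sufficient. Also $1\le S_n\le S_{n+1}\le S_1^{n+1}$.

We shall use two more elementary bounds. For disjoint events $E_j$ and arbitrary $\theta_j\in\Theta$,
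$$S_n\ge\sum_jP^n_{\theta_j}(E_j).\tag{2}$$
If $\theta=\sum a_j\theta_j$ is a convex combination, then
$$p_\theta(x^n)\le\exp\Big\{n\Big(\sum_j a_jk(\theta_j)-k(\theta)\Big)\Big\}\max_jp_{\theta_j}(x^n).\tag{3}$$
The letters $c,C$ denote positive constants that may depend on the families, but not on the sample size.

Let $H$ be a $q$-dimensional affine subspace that meets $\Theta$, where $1\le q<d$. Put
$$\mathcal F_0=\{P_\theta:\theta\in H\cap\Theta\},\qquad S_n^0=S_n(H\cap\Theta).$$
After the observations are projected onto the direction space of $H$, which is a sufficient reduction, $\mathcal F_0$ is a $q$-dimensional NEF. We call $(\mathcal F_0,\mathcal F)$ a *nested pair of type $(q,d)$* if $S_1<\infty$, that is, if both Shtarkov distributions exist.

The NML rule selects $\mathcal F$ when
$$\Lambda_n:=\log\frac{\sup_{\theta\in\Theta}p_\theta(X^n)}{\sup_{\theta\in H\cap\Theta}p_\theta(X^n)}\;>\;\pi_n:=\log\frac{S_n}{S_n^0},$$
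and selects $\mathcal F_0$ otherwise. For i.i.d. observations from $P_\theta$, the correct choice is $\mathcal F_0$ if $\theta\in H$, and $\mathcal F$ if $\theta\notin H$. The rule is *consistent* if, for every $\theta\in\Theta$, the probability of the correct choice tends to one. It is *strongly consistent* if, for every $\theta\in\Theta$, almost surely the choice is correct for all large $n$.

We need two known results. The first is classical, and we recall the arguments.

**Lemma 1.** (i) *We have $S_n\ge cn^{d/2}$, and $S_n(K)=O(n^{d/2})$ for every compact $K\subset\Theta$.*

(ii) *If $\theta\in\Theta\setminus H$, then $\Lambda_n/n$ converges almost surely to a positive constant.*

(iii) *If $\theta\in H\cap\Theta$, then almost surely*
$$\Lambda_n=\frac{|W_n|^2}{2n}+O\big(n^{-1/2}(\log\log n)^{3/2}\big),\tag{4}$$
*where $W_n$ is a centered random walk in $\mathbb R^{d-q}$ whose steps have identity covariance. In particular, $2\Lambda_n$ converges in law to $\chi^2_{d-q}$, and $\limsup\Lambda_n/\log\log n=1$ almost surely.*

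**Proof.** For (i) it suffices to consider a closed cube in $\Theta$. The upper bound follows from (3) with a grid of mesh $n^{-1/2}$. On a grid of mesh $Cn^{-1/2}$, with $C$ large, the sample mean identifies the grid point with probability at least $1/2$, by Chebyshev's inequality. Then (2) gives the lower bound.

We have $\Lambda_n=n\Phi(\bar X_n)$, where $\Phi$ is a difference of two Legendre transforms. It is continuous near $\nabla k(\theta)$ and positive at this point if $\theta\notin H$. This gives (ii).

If $\theta\in H$, then $\Phi$ is analytic near $\nabla k(\theta)$ and vanishes at this point together with its gradient. Its Hessian there is $\Sigma^{-1/2}P\Sigma^{-1/2}$, where $\Sigma=\nabla^2k(\theta)$ and $P$ is an orthogonal projection of rank $d-q$. Taylor's formula, the central limit theorem and the law of the iterated logarithm give (iii). $\square$

A collection $\mathcal A$ of sets *shatters* a set $B$ if every subset of $B$ equals $A\cap B$ for some $A\in\mathcal A$.

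**Lemma 2** (Pajor [16]). *A collection $\mathcal A$ of subsets of a finite set shatters at least $|\mathcal A|$ sets.*

We also use the following representation of samples [15,14]. Let $\Pi$ be a Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $\nu(dx)e^t\,dt$. For fixed $\theta$, the map
$$(x,t)\mapsto\big(x,\;e^t/p_\theta(x)\big)\tag{5}$$
sends $\Pi$ to a Poisson process with intensity $P_\theta(dx)\,d\tau$ on $\mathbb R^d\times(0,\infty)$. Order its points by their second coordinates $\tau_1<\tau_2<\cdots$. The $\tau_j$ are unit-rate arrival times, and the first coordinates form an i.i.d. sample from $P_\theta$ that is independent of them.

We can now prove our general result.

**Theorem 3.** *Every $d$-dimensional NEF with $S_1<\infty$ satisfies $S_n=o(n^d)$. For every nested pair of type $(q,d)$, the NML rule is strongly consistent if $d>2q$, and consistent if $d=2q$.*

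**Proof.** Put $\hat p=\sup_{\theta\in\Theta}p_\theta$. Fix a convex Borel set $\Gamma\subset\Theta$ and consider the convex set
$$R=\{(\theta,b):\theta\in\Gamma,\ b+k(\theta)\le\log(4n)\}.$$
Let $\mathcal A$ be the collection of the sets $\{(x,t)\in\Pi:t\le\theta\cdot x+b\}$ with $(\theta,b)\in R$. All of them lie in $\Pi\cap\{e^t\le4n\hat p(x)\}$, whose cardinality is Poisson with mean $4nS_1$.

We first bound $E|\mathcal A|$ from below. Let $j\le2n$ and $\theta\in\Gamma$. By Markov's inequality, $\tau_j\le4n$ with probability at least $1/2$. On this event the first $j$ points in the ordering (5) form a member of $\mathcal A$. Hence the measure
$$B\mapsto E\,\#\Big\{A\in\mathcal A:|A|=j,\ \sum_{(x,t)\in A}x\in B\Big\}$$
is at least $\frac12P_\theta^{*j}$ for every $\theta\in\Gamma$. Its total mass is therefore at least $\frac12S_j(\Gamma)$. Summing over $n<j\le2n$ gives
$$nS_n(\Gamma)\le2E|\mathcal A|.\tag{6}$$

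Next, suppose that $\mathcal A$ shatters the points $(x_i,t_i)$, $0\le i\le l$. The image of $R$ under the affine map
$$(\theta,b)\mapsto y=(\theta\cdot x_i+b-t_i)_{i=0}^l$$
is convex and realizes every combination of the conditions $y_i\ge0$ and $y_i<0$. Taking convex combinations to annihilate one coordinate at a time, we see that it contains the origin. It lies in no hyperplane $v\cdot y=0$. Indeed, we may suppose that some $v_i>0$, and a point with $y_i<0$ exactly when $v_i>0$ has $v\cdot y<0$.

It follows that $l\le d$. If $l=d$, the $x_i$ are affinely independent, and the affine function through the $d+1$ points has its slope in $\Gamma$.

Restrict $\nu(dx)e^t\,dt$ to $\{e^t\le\hat p(x)\}$, take its $(d+1)$-fold product, and discard the tuples with affinely dependent $x_i$. Let $\gamma$ be the image of this measure under the slope map. It is a finite measure, of mass at most $S_1^{d+1}$. Shifting every $t_i$ by $\log(4n)$ does not change slopes. So the expected number of shattered sets of size $d+1$ is at most $(4n)^{d+1}\gamma(\Gamma)$. The expected number of smaller shattered sets is $O(n^d)$. Lemma 2 and (6) yield
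$$\limsup_n n^{-d}S_n(\Gamma)\le2\cdot4^{d+1}\gamma(\Gamma).\tag{7}$$

Given $\varepsilon>0$, choose a polytope $K\subset\Theta$ with $\gamma(\Theta\setminus K)<\varepsilon$. Partition $\Theta\setminus K$ into finitely many convex sets, according to the first defining inequality of $K$ that fails. By (7) and Lemma 1(i), $\limsup n^{-d}S_n\le2\cdot4^{d+1}\varepsilon$. Thus $S_n=o(n^d)$.

For any nested pair we now have $0\le\pi_n\le\log S_n=O(\log n)$. By Lemma 1(ii), if $\theta\notin H$, then almost surely the rule is correct for all large $n$. Lemma 1(iii) then shows that
$$\begin{aligned}\pi_n\to\infty&\quad\text{implies consistency},\\ \pi_n/\log\log n\to\infty&\quad\text{implies strong consistency}.\end{aligned}\tag{8}$$
Finally, $S_n\ge cn^{d/2}$, while the first assertion applied to $\mathcal F_0$ gives $S_n^0=o(n^q)$. Hence $\pi_n-(d/2-q)\log n\to\infty$, and (8) completes the proof. $\square$

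## 3. Regular NEF's

Even for a regular NEF, $\log S_n$ need not be asymptotic to $\frac d2\log n$ (see Remark 11). We therefore compare $S_n$ with $S_n^0$ without evaluating either. Three lemmas are needed.

**Lemma 4.** *If $\mathcal F$ is regular and $S_1<\infty$, then $\Theta=\mathbb R^d$, and the convex support $Q$ of $\nu$ is a polytope whose vertices are atoms of $\nu$.*

**Proof.** All the densities $p_\theta$ are dominated by the integrable function $\hat p$. If $\theta$ approached a boundary point of $\Theta$, regularity and Fatou's lemma would give $L(\theta)\to\infty$. Then $p_\theta\to0$ pointwise, contradicting dominated convergence. So $\Theta=\mathbb R^d$.

For $u\ne0$ let $h(u)=\sup_{x\in Q}u\cdot x$. If $u\cdot x<h(u)$, then $p_{tu}(x)\to0$ as $t\to\infty$. Dominated convergence shows that $h(u)<\infty$ and that $P_{tu}\{x:u\cdot x=h(u)\}\to1$. Thus $Q$ is compact, and each exposed point $v$ of $Q$ is an atom with $\sup_\theta P_\theta\{v\}=1$. By (2) there are at most $S_1$ exposed points. A compact convex set is the closed convex hull of its exposed points, so $Q$ is a polytope. $\square$

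In the rest of this section $\mathcal F$ is as in Lemma 4, and $\nu$ is normalized to be a probability. Let $Z_1,\dots,Z_d$ be independent copies of $\sum_{j=1}^m(X_j-X_j')$, where all $X_j,X_j'$ are independent with law $P_\theta$. Define
$$g_m(\theta)=E_\theta|\det(Z_1,\dots,Z_d)|,\qquad G_m=\int_{\mathbb R^d}g_m(\theta)\,d\theta.$$

We use the following *replacement principle*, familiar from the theory of zonoids [20]. Suppose that $E|u\cdot Z|\ge aE|u\cdot Z'|$ for all $u$. Then replacing an independent column $Z'$ by $Z$ multiplies an expected absolute determinant by at least $a$. This follows by conditioning on the other columns.

**Lemma 5.** *For $n\ge m\ge2$,*
$$S_m\le(d+1)G_m,\qquad G_m\le C(\log m)^dS_{(d+1)m},\qquad G_n\le\lceil n/m\rceil^dG_m.$$

**Proof.** The last inequality follows from the replacement principle, since the first absolute moment of a sum of centered i.i.d. variables is nondecreasing and subadditive in the number of terms.

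For the other two, work with the NEF generated by $\nu^{*m}$. Its convex support is $mQ$, with atoms at the vertices. Denote its densities by $f_\theta$ and put $\hat f=\sup_\theta f_\theta$, so that $\int\hat f\,d\nu^{*m}=S_m$. Write
$$\Delta(x_0,\dots,x_d)=\det(x_1-x_0,\dots,x_d-x_0).$$
Let $T_0,\dots,T_d$ be independent with density $f_\theta$. Put $\delta(\theta)=E|\Delta(T_0,\dots,T_d)|$, and let $\bar g$ be the expected absolute determinant of the columns $T_i-ET_i$, $1\le i\le d$. Jensen's inequality and multilinear expansion give $\bar g\le\delta\le(d+1)\bar g$ and $\bar g\le g_m\le2^d\bar g$. It therefore suffices to prove
$$S_m\le\int\delta(\theta)\,d\theta\le C(\log m)^dS_{(d+1)m}.\tag{9}$$

For the first inequality we use the lower convex hull of a Poisson process, as in the theory of Laguerre tessellations [9]. Let $\Pi$ have intensity $\nu^{*m}(dx)e^t\,dt$. Almost surely each vertex of $mQ$ carries a point of $\Pi$, and only finitely many points lie below any given height. The lower convex envelope $\phi$ of $\Pi$ is thus a piecewise affine function on $mQ$.

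Fix $x\in mQ$. The point $(x,\phi(x))$ is a convex combination of points of $\Pi$. Hence, for every $\theta$, we have $e^{\phi(x)}\ge f_\theta(x)\tau_1$, where $\tau_1=\min_{(y,t)\in\Pi}e^t/f_\theta(y)$. By (5), $E\tau_1=1$, so $Ee^{\phi(x)}\ge\hat f(x)$.

On the other hand, $\phi(x)=\theta\cdot x+b$ for some affine function that passes through $d+1$ points of $\Pi$ with affinely independent $x_i$ and has no point of $\Pi$ strictly below it. Sum $e^{\theta\cdot x+b}$ over all such sets of $d+1$ points and apply the multivariate Mecke formula [13]. The substitution $t_i=\theta\cdot x_i+b$ has Jacobian $|\Delta|$, and the region below the affine function has intensity $e^bL(\theta)^m$. We obtain
$$\begin{aligned}\hat f(x)&\le\frac1{(d+1)!}\iiint|\Delta|\,e^{\theta\cdot(x+x_0+\dots+x_d)+(d+2)b}\exp\{-e^bL(\theta)^m\}\,db\,d\theta\prod_{i=0}^d\nu^{*m}(dx_i)\\&=\int f_\theta(x)\,\delta(\theta)\,d\theta.\end{aligned}$$
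Integration in $x$ proves the first inequality in (9).

For the second, fix affinely independent $x_0,\dots,x_d$ at which $\hat f$ is finite. Put $a_i=\log(f_\theta(x_i)/\hat f(x_i))\le0$ and $y_i=a_i-a_0$. The map $\theta\mapsto y=(y_1,\dots,y_d)$ is affine with Jacobian $|\Delta|$, and $\sum_ia_i\le-\|y\|_\infty$. Splitting the integral at $\|y\|_\infty=\rho$ gives
$$|\Delta|\int\prod_if_\theta(x_i)\,d\theta\le(2\rho)^d\sup_\theta\prod_if_\theta(x_i)+Ce^{-\rho/2}\prod_i\hat f(x_i),$$
where $C$ depends only on $d$. Integrating over $x_0,\dots,x_d$, we get
$$\int\delta(\theta)\,d\theta\le(2\rho)^dS_{(d+1)m}+Ce^{-\rho/2}S_m^{d+1}.$$
Take $\rho=2d(d+1)\log m$. The last term is then bounded, by Theorem 3, and (9) follows. $\square$

The next lemma moves a parameter to a place where both ends of an edge of $Q$ have probability bounded away from zero, while no part of the distribution loses more than a constant factor.

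For a nonempty proper face $F$ of $Q$, let $N(F)$ be its outer normal cone, and fix a vector $u_F$ in the relative interior of $N(F)$. A *flag* is a chain of faces $F_0\subset\dots\subset F_d=Q$ with $\dim F_j=j$. Its cone is the cone generated by $u_{F_0},\dots,u_{F_{d-1}}$. These finitely many cones form a barycentric subdivision of the normal fan, so they cover $\mathbb R^d$.

**Lemma 6.** *Let $K$ be the cone of a flag with $F_0=\{0\}$. There are vertices $b_1,\dots,b_d$ of $Q$ forming a basis of $\mathbb R^d$, and linear maps $A_i:\mathbb R^d\to b_i^\perp$, such that*

(i) *$A_i\theta=0$ only if $\theta\cdot b_j=0$ for all $j\ne i$;*

(ii) *$\theta\cdot x\le(A_i\theta)\cdot x\le0$ for all $\theta\in K$ and $x\in Q$.*

**Proof.** Exactly two faces lie strictly between two nested faces whose dimensions differ by two [21]. Fix $i$ and define a second flag as follows. Put $F_j'=F_j$ for $j\ge i$. For $j=i-1,\dots,1$, let $F_j'$ be the $j$-dimensional face other than $F_j$ that lies between $F_{j-1}$ and $F_{j+1}'$. Then
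$$F_j'\cap F_j=F_{j-1}\qquad(1\le j<i).\tag{10}$$

Write the edge $F_1'$ as $[0,b_i]$. We have $b_i\in F_i$. If $b_i$ belonged to $F_{i-1}$, repeated use of (10) would put it in $F_0$, which is impossible. Thus $b_i$ lies outside the span of $F_{i-1}$. Since this holds for every $i$, the vectors $b_1,\dots,b_d$ form a basis.

Put $w_{ij}=u_{F_j'}$ for $j<i$, and $w_{ij}=u_{F'_{j-1}}$ for $j>i$. These are the vectors $u_{F_1'},\dots,u_{F_{d-1}'}$, and they are orthogonal to $b_i$. They are linearly independent, because $u_{F_j'}$ vanishes on $F_j'$ but not on $F'_{j+1}$. Moreover, $w_{ij}\in N(F_{j-1})$. For small $\varepsilon>0$ define
$$A_i\theta=-\varepsilon\sum_{j\ne i}(\theta\cdot b_j)\,w_{ij}.$$
Property (i) is immediate. If $\theta\in K$, then $\theta\cdot b_j\le0$ for all $j$, so $A_i\theta\in N(F_0)$. This is the second inequality in (ii).

Now let $u=u_{F_l}$ be a generator of $K$. Since $u\cdot b_j=0$ for $j\le l$, the vector $A_iu$ lies in $N(F_l)$. As $u$ is in the relative interior of this cone, $u-A_iu\in N(F_l)\subset N(F_0)$ when $\varepsilon$ is small. By linearity, $\theta-A_i\theta\in N(F_0)$ for all $\theta\in K$. This is the first inequality in (ii). $\square$

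**Theorem 7.** *Let $(\mathcal F_0,\mathcal F)$ be a nested pair of type $(q,d)$ with $\mathcal F$ regular. Then, for $n\ge3$,*
$$\log S_n-\log S_n^0\ge\frac{d-q}2\log n-d\log\log n-C,\tag{11}$$
*and the NML rule is strongly consistent.*

**Proof.** Let $G_m^0$ be the analogue of $G_m$ for $\mathcal F_0$. We show that
$$G_m\ge c\,m^{(d-q)/2}G_m^0.\tag{12}$$
Every affine subfamily of $\mathcal F$ is regular and has a finite Shtarkov integral. By passing through a chain of affine subspaces, we may therefore assume that $q=d-1$.

Define the seminorm $\|v\|_\theta=E_\theta|\det(v,Z_2,\dots,Z_d)|$. If $a$ is a unit normal of $H$, then
$$G_m^0=\int_H\|a\|_\theta\,d\theta.$$

We need one observation. Suppose that $Y,Y'$ are bounded symmetric random vectors and that the law of $Y$ is at least $\epsilon$ times the law of $Y'$. Then, for independent copies and every $u$,
$$E\Big|u\cdot\sum_{j\le m}Y_j\Big|\ge\epsilon\,E\Big|u\cdot\sum_{j\le m}Y_j'\Big|.\tag{13}$$
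To see this, write $Y_j=I_jY_j'+(1-I_j)Y_j''$, where the $I_j$ are Bernoulli$(\epsilon)$, the $Y_j''$ are symmetric, and all the variables are independent. Then apply Jensen's inequality conditionally on the $Y_j'$.

Fix a flag with cone $K$. Translating $\nu$ changes neither the laws of the $Z_i$ nor the normal cones, so we may suppose that $F_0=\{0\}$. With the notation of Lemma 6, put
$$\theta'=A_i\theta+tb_i,\qquad\theta\in K,\quad0\le t\le1.$$
Let $B=\max_{x\in Q}|x|^2$. Lemma 6(ii) gives $L(\theta')\le e^B$ and $\theta'\cdot x\ge\theta\cdot x-B$ on $Q$. Also $L(\theta)\ge\nu\{0\}$ and $\theta'\cdot b_i\ge0$. Consequently
$$P_{\theta'}\ge\nu\{0\}e^{-2B}P_\theta,\qquad P_{\theta'}\{0\}\ge e^{-B}\nu\{0\},\qquad P_{\theta'}\{b_i\}\ge e^{-B}\nu\{b_i\}.$$

Under $\theta'$, the law of $X-X'$ is thus at least a constant times the uniform law on $\{b_i,-b_i\}$. It is also at least a constant times its law under $\theta$. Apply (13) and the replacement principle, using the first comparison for $Z_1$ and the second for $Z_2,\dots,Z_d$. A sum of $m$ random signs has first absolute moment at least $c\sqrt m$. Hence, uniformly in $\theta\in K$ and $t\in[0,1]$,
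$$g_m(A_i\theta+tb_i)\ge c\sqrt m\,\|b_i\|_\theta.\tag{14}$$

Write $a=\sum_i\alpha_ib_i$. If $\alpha_i\ne0$, the affine map $(\theta,t)\mapsto A_i\theta+tb_i$ is injective on $H\times\mathbb R$. Indeed, its value determines $t$ by orthogonality, and then determines $\theta\cdot b_j$ for $j\ne i$ by Lemma 6(i). Since $a\cdot\theta$ is constant on $H$, it determines $\theta\cdot b_i$ as well. The map therefore has a constant nonzero Jacobian, and integrating (14) gives
$$G_m\ge c\sqrt m\int_{H\cap K}\|b_i\|_\theta\,d\theta\qquad(\alpha_i\ne0).$$
Now use $\|a\|_\theta\le\sum_i|\alpha_i|\,\|b_i\|_\theta$ and sum over the flags. This proves (12).

Finally, for large $n$ take $m=\lfloor n/(d+1)\rfloor$. Lemma 5, applied to both families, and (12) give
$$S_n^0\le(q+1)G_n^0\le CG_m^0\le Cn^{-(d-q)/2}G_m\le Cn^{-(d-q)/2}(\log n)^dS_n.$$
This is (11), and strong consistency follows from (8). $\square$

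**Remark 8.** Products of Bernoulli families show that the coefficient $(d-q)/2$ in (11) cannot be increased. We make no claim that the $\log\log n$ term is needed.

## 4. Constructions of classes of NEF's for which the NML rule is inconsistent

We start with a product of one-dimensional infinitely divisible (i.d.) NEF's whose Shtarkov integrals come mainly from parameters very close to an endpoint. We then add parameters whose range shrinks to a point as any one of these endpoints is approached. The added parameters improve the fit in the usual way, but they hardly increase the Shtarkov integral.

Let $\lambda$ be a finite measure on $[1,\infty)$ with $\int\sqrt z\,\lambda(dz)=\infty$. Let $\mathcal G$ be the compound Poisson NEF with cumulant transform $\int e^{\theta z}\lambda(dz)$, $\theta<0$, and let $s_n$ be its Shtarkov integral. Fix $q,r\ge1$ and put
$$d=q+r,\qquad\lambda_1(dz)=2^{-r}z^{-1/2}\lambda(dz),\qquad\lambda_0=\lambda-2^r\lambda_1\ge0.$$
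Write $\theta=-(\beta,\eta)$ with $\beta\in\mathbb R^q$ and $\eta\in\mathbb R^r$, and define
$$k(\theta)=\sum_{i=1}^q\Big[\int e^{-\beta_iz}\lambda_0(dz)+\sum_{\sigma\in\{-1,1\}^r}\int e^{-(\beta_i+\sigma\cdot\eta)z}\lambda_1(dz)\Big].\tag{15}$$

Thus $k(\theta)=\int e^{\theta\cdot w}\xi(dw)$ for a finite Lévy measure $\xi$ on $\mathbb R^d$. Its jumps are $w=z(e_i,0)$, which we call type 0, and $w=z(e_i,\sigma)$, which we call type 1. We call $z$ the size of the jump. The function $k$ is the cumulant transform of the finite measure $\nu=\sum_{j\ge0}\xi^{*j}/j!$, which generates a $d$-dimensional i.d. NEF $\mathcal F$ with
$$D_\nu=\{\theta:\ \beta_i\ge\|\eta\|_1\text{ for all }i\}.$$

This NEF is not regular. It is steep, because $\int z\,\lambda_1(dz)=\infty$. Since $p_\theta\le1$ on the support of $\nu$, we have $S_1<\infty$. Take $H=\{\eta=0\}$. Then $\mathcal F_0$ reduces by sufficiency to the product $\mathcal G^q$, so $S_n^0=s_n^q$.

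Put $m_j=\lambda[2^j,2^{j+1})$, and let
$$\mathcal J_n=\{j\ge0:2^j\le n^8,\ m_j>0\},\qquad B_n=1+|\mathcal J_n|.$$

**Lemma 9.** *The nested pair defined by (15) satisfies*
$$s_n^q\le S_n\le(1+C/n)\,s_n^q+C(\sqrt n\,B_n)^d.\tag{16}$$
*Moreover, if $m_j\le1/n$ for all $j\ge j_n$, then*
$$s_n\ge c\,n\,\lambda[2^{j_n},\infty).\tag{17}$$

**Proof.** By sufficiency, we may replace the $n$ observations by a Poisson process of jumps with intensity $ne^{\theta\cdot w}\xi(dw)$. Relative to intensity $n\xi$, its likelihood is
$$\exp\Big\{n\int(1-e^{\theta\cdot w})\,\xi(dw)\Big\}\prod_we^{\theta\cdot w},\tag{18}$$
where the product runs over the observed jumps.

Suppose that $e^{\theta\cdot w}\le f(w)$ for all $\theta\in\Gamma$ and all $w$ in a set $E$. By (18), the Shtarkov integral over $\Gamma$ of the process restricted to $E$ is at most
$$\exp\Big\{n\int_Ef\,d\xi\Big\}.\tag{19}$$
By independence, deleting the jumps in $E$ reduces $S_n(\Gamma)$ by at most this factor. We split $\Theta$ into $\Gamma_1=\Theta\cap\{\|\eta\|_1\le n^{-7}\}$ and $\Gamma_2=\Theta\setminus\Gamma_1$.

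*The set $\Gamma_1$.* Delete the type 1 jumps of size greater than $n^4$. Their $\xi$-mass is at most $Cn^{-2}$, so the factor (19) is at most $e^{C/n}$.

For each remaining jump, replacing $\eta$ by $0$ changes $\theta\cdot w$ by at most $n^{-3}$. If $N$ jumps remain, the logarithm of (18) therefore changes by at most $Nn^{-3}+Cn^{-2}$. Deleting jumps cannot increase the Shtarkov integral of $\mathcal F_0$. So the event $N\le n^2$ contributes at most $e^{C/n}s_n^q$.

The likelihood (18) is always at most $e^{Cn}$, and the event $N>n^2$ has reference probability at most $e^{Cn-n^2}$. Since $s_n\ge1$, we conclude that
$$S_n(\Gamma_1)\le(1+C/n)s_n^q.$$

*The set $\Gamma_2$.* Here every $\beta_i$ exceeds $n^{-7}$. Delete all jumps of size greater than $n^8$. Those of type 0 satisfy $e^{\theta\cdot w}\le e^{-n}$, and those of type 1 have $\xi$-mass at most $Cn^{-4}$. The factor (19) is thus bounded. Let $\tilde k$ be (15) with the deleted jumps omitted. We bound the Shtarkov integral of the remaining model over all of $D_\nu$.

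Fix the signs of the coordinates of $\eta$, and use the coordinates
$$y_i=\beta_i-\|\eta\|_1\quad(i\le q),\qquad y_{q+l}=|\eta_l|\quad(l\le r).$$
They range over $[0,\infty)^d$, and each of the forms $\beta_i$ and $\beta_i+\sigma\cdot\eta$ has coefficients in $\{0,1,2\}$. As a function of any single coordinate $y$, the function $\tilde k$ is therefore a constant plus $\int e^{-vy}\omega(dv)$. Here $\omega$ has mass at most $\xi(\mathbb R^d)$ and is carried by the intervals $[2^j,2^{j+2}]$, $j\in\mathcal J_n$.

Let $M=\lceil\sqrt n\rceil$. For $j\in\mathcal J_n$, consider the $M$ points $y$ at which $\exp(-2^{j-1}y)\in\{1/M,2/M,\dots,1\}$. Let $v\in[2^j,2^{j+2}]$. The interval between the points corresponding to $i/M$ and $(i+1)/M$ has length at most $2^{1-j}/i$. On it, the second derivative of $e^{-vy}$ is at most $2^{2j+4}(i+1)^2/M^2$. So on any subinterval the chord exceeds $e^{-vy}$ by at most $32/M^2$. Beyond the largest of the $M$ points, $e^{-vy}\le M^{-2}$.

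Let $\mathcal Y$ consist of $0$ and all these points, so that $|\mathcal Y|\le MB_n$. Between consecutive points of $\mathcal Y$, the chord of $\tilde k$ exceeds $\tilde k$ by at most $C/n$. Beyond $\max\mathcal Y$, the function $\tilde k$ varies by at most $C/n$, and the product in (18) is nonincreasing.

By (3), any one coordinate can thus be moved to a point of $\mathcal Y$ while the likelihood decreases by at most a constant factor. Treat the coordinates in turn. The supremum of the likelihood is then at most $C$ times its maximum over $\mathcal Y^d$, and the integral of this maximum is at most $|\mathcal Y|^d$. Summing over the $2^r$ sign choices gives $S_n(\Gamma_2)\le C(\sqrt nB_n)^d$. This proves (16).

For (17), let $E_j$ be the event that the largest jump of the process for $\mathcal G$ lies in $[2^j,2^{j+1})$. Let $j\ge j_n$ and take the parameter $-2^{-j}$. The expected number of jumps in that interval is at least $e^{-2}nm_j$. The expected number of larger jumps is at most $\sum_{l\ge1}e^{-2^l}<1$. Hence $E_j$ has probability at least $cnm_j$, with an absolute constant $c$. These events are disjoint, so (2) gives (17). $\square$

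We apply Lemma 9 to two classes.

**Class 1:** Let
$$\lambda=\sum_{j\ge16}\frac{\delta_{z_j}}{j\log j\,(\log\log j)^2},\qquad z_j=2^{2^j},$$
where $\delta_z$ is the unit mass at $z$. This measure is finite, $\int\sqrt z\,\lambda(dz)=\infty$, and $\mathcal F$ is supported on $\mathbb Z^d$. We have $B_n=O(\log\log n)$. For $n\ge16$, the atoms with $j\ge n$ lie in distinct dyadic intervals. Each has mass at most $1/n$, and their total mass is at least $1/\log\log n$. By (17), $s_n\ge cn/\log\log n$. In particular, the family $\mathcal G^d$ shows that the exponent $d$ in Theorem 3 cannot be lowered. From (16) we obtain
$$1\le\frac{S_n}{S_n^0}\le1+\frac Cn+Cn^{d/2-q}(\log\log n)^{d+q}.\tag{20}$$

**Class 2:** For $p>1$, let $\lambda(dz)=dz/(z\log^pz)$ on $[2,\infty)$. At the parameter $-\beta$, as $\beta\downarrow0$, the mean and variance of $\mathcal G$ are asymptotic to $\beta^{-1}\log^{-p}(1/\beta)$ and $\beta^{-2}\log^{-p}(1/\beta)$. Its variance function therefore satisfies
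$$V(\mu)\sim\mu^2\log^p\mu\qquad(\mu\to\infty).$$
For $1<p\le2$ we have $\int^\infty\mu V^{-1}d\mu<\infty$ and $\int^\infty V^{-1/2}d\mu=\infty$, which is the condition studied in [1].

Here $B_n=O(\log n)$, and $m_j$ is of order $j^{-p}$. So (17) gives $s_n\ge cn^{1/p}$, and (16) gives $\pi_n\to0$ whenever $d<2q/p$. By Lemma 1(iii), the NML rule is then inconsistent. For every $p\in(1,2)$ this occurs with a single added parameter, as soon as $q>p/(2-p)$.

The value $p=2$ behaves differently. Fix $\theta_0<0$ and integrate the inequality
$$\sup_\theta p_\theta(x^n)\le p_{\theta_0}(x^n)+\int|\partial_\theta p_\theta(x^n)|\,d\theta$$
over the data. Since the observations are nonnegative and $d\theta=d\mu/V(\mu)$,
$$s_n\le1+\int E_\theta\Big|\sum_{i\le n}X_i-n\mu\Big|\,d\theta\le1+\int_0^\infty\min\Big\{\sqrt{\frac n{V(\mu)}},\ \frac{2n\mu}{V(\mu)}\Big\}\,d\mu.$$
Use $V(\mu)\ge\mu$ near zero and split the integral at $\log\mu=\sqrt n$. For $p=2$ this gives $s_n=O(\sqrt n\log n)$. By Lemma 1(i) and (8), the NML rule is strongly consistent for every nested pair whose smaller model is this $\mathcal G^q$. Within Class 2, the growth rate $\mu^2\log^2\mu$ produced by [1, Theorem 3] is thus the borderline.

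Class 1 yields the sharpness of Theorem 3 in all dimensions.

**Theorem 10.** *Let $1\le q<d\le2q$. There is a nested pair of type $(q,d)$, with $\mathcal F$ a steep, nonregular, i.d. NEF on $\mathbb Z^d$, for which the following hold under every $P_\theta\in\mathcal F_0$.*

(i) *If $d=2q$, then almost surely the NML rule selects $\mathcal F$ for infinitely many $n$.*

(ii) *If $d<2q$, then $S_n/S_n^0\to1$, and the probability that the NML rule selects $\mathcal F$ tends to one.*

(iii) *If $q+3\le d<2q$, then almost surely the NML rule selects $\mathcal F$ for all large $n$.*

**Proof.** Take the pair of Class 1. If $d=2q$, then (20) gives $\pi_n=O(\log\log\log n)$, whereas $\limsup\Lambda_n/\log\log n=1$ almost surely. This proves (i).

If $d<2q$, then (20) gives $\pi_n=O(n^{-1/2}(\log\log n)^{d+q})$. The limit law of $\Lambda_n$ has no atom at zero, so $P_\theta(\Lambda_n>\pi_n)\to1$. This proves (ii).

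For (iii) we use Kesten's theorem [12]: a genuinely $r$-dimensional random walk $W_n$ with $r\ge3$ satisfies $n^{-\alpha}|W_n|\to\infty$ almost surely for every $\alpha<1/2$. Taking $\alpha=3/10$ and using (4), we get $\Lambda_n\ge n^{-2/5}>\pi_n$ for all large $n$, almost surely. $\square$

**Remark 11.** Fast growth of the Shtarkov integral does not by itself cause inconsistency. For $1<p<2$, the measure $\delta_0+\sum_{j\ge1}j^{-p}\delta_{2^{-j}}$ generates a regular NEF with $S_1<\infty$. Under the parameter $-2^j$, the largest of $n$ observations equals $2^{-j}$ with probability at least $cnj^{-p}$, provided that $j\ge Cn^{1/p}$. By (2), $S_n\ge cn^{1/p}$, as in Class 2. Theorem 7 nevertheless gives strong consistency for every regular nested pair whose smaller model is a power of this family.
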